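# AuditBayes: Private Data Release via Bayesian Networks from d^{3/2} Records

Claude

*Autonomous unpublished manuscript*

A standard way to publish a high-dimensional table under ε-differential privacy is to learn a low-degree Bayesian network and sample from it. PrivBayes does this in polynomial time, but it divides its privacy budget among the $d$ attributes, and it needs about $d^2$ records to approximate the joint distribution. Given exponential time, about $d$ records suffice.

This article presents AuditBayes, a polynomial-time ε-differentially private algorithm that needs only $\tilde O(d^{3/2}/\varepsilon)$ records. It learns every network of constant degree over a given attribute order, with unknown edges and arbitrary conditional distributions. Its main ingredient is a low-sensitivity surrogate for the normalizing constant of an entire sequence of exponential mechanisms. We also prove, under a planted-matching hypothesis, that no exponent below $3/2$ can be achieved efficiently for all degrees. We support the hypothesis with an unconditional lower bound against low-degree tests.

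**Key Words and Phrases:** Pure differential privacy, synthetic data, Bayesian network, information–computation gap

## 1 INTRODUCTION

A synthetic table is useful to many analysts at once if its distribution is close to that of the sensitive data. Zhang, Cormode, Procopiuc, Srivastava, and Xiao [26] built PrivBayes on this principle. Their method selects parents for each attribute with the exponential mechanism, perturbs the resulting marginals, and samples from the network. They evaluated it experimentally.

We ask how many records such a release requires when the modelling assumption is correct. We measure error in total variation distance, which bounds the error of every marginal and every misclassification rate simultaneously. There are two obstacles.

**Budget splitting.** Each attribute receives a budget of about $\varepsilon/d$. Even if all $n$ records are equal, the Laplace step of PrivBayes corrupts each attribute with probability of order $d/(\varepsilon n)$. Synthetic records are therefore mostly wrong until $n$ reaches order $d^2/\varepsilon$.

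**Negative evidence.** One would like to charge a record only for the selected parent sets that it supports. But a record also counts against parent sets that are never selected. This influence is absent from the output, and pure differential privacy must bound it even on exponentially unlikely runs.

### 1.1 Related Work

Private hypothesis selection [5] learns networks of constant degree from $\tilde O(d/\alpha^2+d/(\alpha\varepsilon))$ records in exponential time, where $\alpha$ is the error. Efficient algorithms with nearly linear sample size are known for product distributions [20, 23] and for means [19], where there is no structure to select. Zhang et al. [25] study parameter and structure learning for Markov random fields. A recent preprint [28] obtains efficient pure privacy for other structured problems, including community recovery.

For networks with unknown edges over a given order, selecting each conditional distribution by its likelihood with budget $\varepsilon/d$ uses $\tilde O(d^2)$ records. We know of no published subquadratic bound for polynomial time and pure privacy. For arbitrary datasets, synthetic data is hard to produce [24] unless the queries have special structure [14]. Fitzsimons [12] and Zou [27] improve on basic composition for pure query release, in a setting based on the full histogram.

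We use several earlier ideas:

- Charging a record only when it is covered is due to Gupta et al. [17]. Obtaining pure privacy from such a one-sided guarantee by subsampling is due to Ghazi et al. [15]. Both rely on monotone scores, and our main task is to handle scores of both signs.
- Our surrogate is a relaxed Lipschitz extension (compare [3, 19]). It is checked by a semidefinite program of the kind used in sparse PCA [7].
- Individual budgets follow [11], and exponential prices follow online routing [1].

On the negative side, Georgiev and Hopkins [13] prove computational gaps for private estimators with exponentially small failure probability. Our lower bound holds at constant failure probability. It combines packing [18] with a mixture whose components cancel, as in robust estimation [9].

### 1.2 Contributions

Call a network *ordered* if the parents of each attribute precede it. Order is a separate difficulty: without it, finding a small network is NP-hard even with no privacy constraint [2].

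**Theorem 1.1.** *Fix $k\ge1$, and let $\varepsilon,\alpha\in(0,1]$. There is an ε-differentially private algorithm that, given*
$$O_k\!\left(\frac{d^{3/2}}{\varepsilon}\Big(\frac{\log 2d}{\alpha}\Big)^{O(1)}\right)$$
*independent records from any ordered degree-$k$ network $P$ on $\{0,1\}^d$, outputs with probability at least $0.9$ an ordered degree-$k$ network $Q$ with $\mathrm{TV}(P,Q)\le\alpha$. On every input it runs in time polynomial in $d$, $1/\alpha$ and $1/\varepsilon$.*

Rare values, deterministic dependencies and unbounded out-degree are all allowed. The binary encoding of [26] extends the theorem to domains of constant size.

**Theorem 1.2.** *Assume Hypothesis 6.1. For every $\zeta\in(0,1/2)$ there is $k=O(\zeta^{-2})$ such that no polynomial-time $1$-differentially private algorithm learns ordered degree-$k$ networks to distance $1/3$, with probability $2/3$, from $d^{3/2-\zeta}$ records. This holds even if the output may be any distribution whose probabilities are computable in polynomial time.*

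Theorem 1.1 is unconditional. The hypothesis in Theorem 1.2 is introduced here, and we do not derive it from a standard assumption. Theorem 6.2 gives the evidence for it.

## 2 PRELIMINARIES

### 2.1 Differential Privacy

An algorithm is *ε-differentially private* [10] if replacing one record changes the probability of any output by a factor of at most $e^\varepsilon$. Call it *λ-add-private* if adding a record never increases the probability of an output by more than a factor $e^\lambda$. This second notion does not restrict decreases.

**Lemma 2.1 (see [15]).** *Keeping each record independently with probability $\rho=\varepsilon e^{-\lambda}/2$, and then running a λ-add-private algorithm, is ε-differentially private.*

*Proof.* Suppose an output has probability $y$ when a given record is deleted. For every value of that record, its probability lies between $(1-\rho)y$ and $(1-\rho+\rho e^\lambda)y$. The ratio of these bounds is at most $1+\varepsilon$. ∎

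### 2.2 Bayesian Network

An ordered degree-$k$ network is a law $P(x)=\prod_t p_t(x_t\mid x)$ in which $p_t(\cdot\mid x)$ depends on at most $k$ of $x_1,\dots,x_{t-1}$. A *table* for attribute $t$ is such a conditional law whose probabilities are positive multiples of $1/n$, for an even parameter $n$. A *cell* of width $w$ is a set of records obtained by fixing $w$ attributes.

For laws $a,b$ on $\{0,1\}$, put
$$h(a,b)=\sum_y\big(\sqrt{a(y)}-\sqrt{b(y)}\big)^2 .$$
Then $\sqrt h$ is a metric and $h\le\mathrm{KL}$. For conditional laws, $h$ and KL are functions of $x$.

**Lemma 2.2.** *Let $a,b$ have probabilities at least $1/n$, let $\Lambda\ge\max(2,\ln n)$, and let $p$ be any law on $\{0,1\}$. Then both $\mathbb E_p\ln^2(a/b)$ and $|\mathbb E_p\ln(a/b)|$ are $O(\Lambda^2)\,(h(a,b)+h(p,b))$.*

**Lemma 2.3.** *Let $\xi_i\in[0,1]$ be an adapted sequence with conditional means $\bar\xi_i$. Each of the following holds with probability at least $1-e^{-\beta}$:*
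$$\sum\bar\xi_i\le2\sum\xi_i+2\beta,\qquad \sum\xi_i\le2\sum\bar\xi_i+\beta .$$

Both lemmas are standard, and Appendix A gives their proofs. Table 1 lists the main notation.

**Table 1. Notation**

| Notation | Description |
|---|---|
| $S$, $n$ | The subsample and its nominal size |
| $\theta$ | A transcript of selections |
| $o_e$, $f_e$, $c_e$ | Offset, per-record score and cost of candidate $e$ |
| $U$ | Public resources (in Section 5, synthetic records) |
| $\gamma$ | Coherence of a transcript on $S$ |
| $\Phi$ | Surrogate for the log-normalizer |

## 3 SOLUTION OVERVIEW

AuditBayes has three phases:

1. Subsample the dataset to obtain $S$.
2. Build a network from $S$ by a sequence of exponential mechanisms [22], each far more accurate than an even budget split would permit.
3. Audit the completed sequence, and release it with a probability chosen to make the whole procedure add-private.

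We describe the second phase abstractly.

**Definition 3.1 (Selection protocol).** A protocol has parameters $n,m,K,B\ge1$ and a finite set $U$. Its earlier choices determine whether it stops and, if not, its next round. A round is either *covering* or *signed*, and it offers at most $K$ candidates. Each candidate $e$ has an offset $o_e$ and a score function $f_e$ on records. In a signed round it also has a cost vector $c_e\in[0,1]^U$.

A *transcript* $\theta=(\theta_i)$ is a complete sequence of choices. For every transcript, every record $x$ and every $u\in U$, we require:

- **(R1)** In covering rounds $f_e\ge0$. In signed rounds $|f_e|\le1/\ln(200n)$. In all rounds $|o_e|+2n|f_e|\le B$.
- **(R2)** $\sum_i|f_{\theta_i}(x)|\le2$.
- **(R3)** There are at most $m$ signed rounds, each offers a candidate of zero cost, and $\sum_i c_{\theta_i}(u)\le1/2$.

The *total score* of $e$ is $\sigma_e(S)=o_e+\sum_{x\in S}f_e(x)$. In round $i$, the *ideal run* chooses $e$ with probability $\pi_e=\exp(\sigma_e(S))/Z_i(S)$, where $Z_i(S)$ is the normalizer.

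Fix a transcript. Let $F$ be the matrix $(f_e(x))$, with a row for each candidate of each signed round and a column for each $x\in S$. Put
$$L=3+2\ln\big(100|U|m(2B+\ln(mK))\big).$$
Let $\mathcal Z$ be the polytope of vectors $z$ that give a probability distribution on the candidates of each signed round and satisfy
$$\sum_e z_ec_e(u)\le L\qquad\text{for all }u\in U.$$
Write $e\le e'$ if the round of $e$ is no later than that of $e'$.

**Definition 3.2 (Coherence).** For $|S|\le2n$, let
$$\gamma(S,\theta)=2m\,\min_{W\succeq FF^\top}\ \max_{e'}\ \max_{z\in\mathcal Z}\ \sum_{e\le e'}z_eW_{ee'}^2 ,$$
where $W$ is symmetric with entries in $[-3n,3n]$.

Sections 4 and 5 prove the following two theorems.

**Theorem 3.3.** *Every polynomial-time protocol has a polynomial-time $10$-add-private algorithm* Audit *that returns either a transcript or $\bot$. It always returns $\bot$ with probability at least $1/2$. If $|S|\le2n$ and $\mathcal G$ is a set of transcripts with $\gamma(S,\theta)\le1/4$, then*
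$$\Pr[\mathrm{Audit}(S)\in\mathcal G]\ge0.49\,\big(\Pr[\text{ideal run}\in\mathcal G]-0.02\big).$$

**Theorem 3.4.** *Let $\Lambda=C_0\alpha^{-4}\ln(2d/\alpha)$ and $n=2\lceil d^{3/2}\Lambda^{c_0}\rceil$, for suitable constants $c_0$ and $C_0=C_0(k)$. There is a polynomial-time protocol, using public randomness, whose transcripts describe ordered degree-$k$ networks $Q$. Suppose $S$ consists of between $(1-1/\Lambda)n$ and $(1+1/\Lambda)n$ independent records from an ordered degree-$k$ network $P$. Then, with probability at least $0.99$, the ideal run has $\gamma\le1/4$ and $\mathrm{TV}(P,Q)\le\alpha$.*

*Proof of Theorem 1.1.* Let $\rho=\varepsilon e^{-10}/2$, and split the input into five parts of $\lceil n/\rho\rceil$ records. Subsample each part at rate $\rho$, run Audit, and release the first network obtained. Privacy follows from Lemma 2.1 and the disjointness of the parts.

Each subsample has the required size with probability at least $0.99$. So each part yields an accurate network with probability at least $0.99\cdot0.49\cdot0.97>0.47$, and yields $\bot$ with probability at least $1/2$. The success probability is at least $0.47\sum_{j=0}^4 2^{-j}>0.9$. ∎

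## 4 PRIVATE SEQUENCES OF SELECTIONS

### 4.1 A First-Cut Solution

Suppose we release the ideal run. Adding a record $x$ multiplies the probability of $\theta$ by
$$\exp\Big(\sum_i f_{\theta_i}(x)\Big)\prod_i\frac{Z_i(S)}{Z_i(S+x)} .$$
The first factor is at most $e^2$, and each covering round contributes at most $1$ to the product. The signed rounds can contribute a huge factor, because $x$ may suppress an unchosen rival in every one of them.

Zhang et al. [26] replaced a sensitive score by a surrogate. We apply the same idea to the sum of $\ln Z_i$ over the signed rounds.

### 4.2 An Improved Solution

Fix $\theta$, and let $H(z)=-\sum_e z_e\ln z_e$. For record weights $w\in[0,1]^S$, define
$$\Psi(w)=\max_{z\in\mathcal Z}\ \langle z,\,o+Fw\rangle+H(z),$$
$$\Phi(S)=\max_{w\in[0,1]^S}\ \Psi(w)-\sum_{x\in S}\big[(1-w_x)^2+6(1-w_x)\big].\tag{1}$$

**Lemma 4.1.**

1. *$\Phi(S)\ge\Psi(\mathbf 1)$, and $\Phi(S+x)\ge\Phi(S)-7$.*
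2. *If $\gamma\le1$, the objective in (1) is concave.*
3. *If $\gamma\le1$, $\pi\in\mathcal Z$, and $\sum_e\pi_e|f_e(x)|\le6$ for all $x\in S$, then $\Phi(S)=\sum_i\ln Z_i(S)$. Both sums range over the signed rounds.*

*Proof.* For part 1, take $w=\mathbf 1$ and $w_x=0$, respectively.

Now let $\gamma\le1$, and let $W$ attain the minimum in Definition 3.2. For $z\in\mathcal Z$ and $D_z=\mathrm{diag}(z)$,
$$\|D_z^{1/2}FF^\top D_z^{1/2}\|_{\rm op}^2\le\|D_z^{1/2}WD_z^{1/2}\|_{\rm F}^2\le2\sum_{e'}z_{e'}\sum_{e\le e'}z_eW_{ee'}^2\le1 .$$
Hence $\sum_ez_e(Fv)_e^2\le\|v\|^2$ for every vector $v$.

Let $z^*$ attain $\Psi(w)$. The Pythagorean inequality for information projections [6] gives, for all $z\in\mathcal Z$,
$$\langle z,o+Fw\rangle+H(z)\le\Psi(w)-\mathrm{KL}(z\|z^*),$$
where KL is summed over the rounds. Moreover,
$$\langle z-z^*,Fv\rangle\le\sum_e\frac{(z_e-z_e^*)^2}{2(z_e+z_e^*)}+\sum_e\frac{z_e+z_e^*}{2}(Fv)_e^2\le\mathrm{KL}(z\|z^*)+\|v\|^2 .$$
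Adding the two inequalities and maximizing over $z$ yields
$$\Psi(w+v)\le\Psi(w)+\langle F^\top z^*,v\rangle+\|v\|^2.\tag{2}$$
So at every point the objective in (1) lies below an affine function that touches it there. This proves part 2.

For part 3, the Gibbs variational formula shows that $z^*=\pi$ at $w=\mathbf 1$, and that $\Psi(\mathbf 1)=\sum_i\ln Z_i$. Every entry of $F^\top\pi$ is at least $-6$. By (2), no $w\le\mathbf 1$ has a larger objective value. ∎

### 4.3 Computation and Sampling

We want to output $\theta$ with probability proportional to
$$G_S(\theta)\,e^{-\Phi(S)},\qquad\text{where}\quad G_S(\theta)=\prod_{i\text{ covering}}\pi_{\theta_i}\prod_{i\text{ signed}}e^{\sigma_{\theta_i}(S)}.$$
Here $\Phi$ depends on $\theta$ as well. The ideal run need not dominate this weight, so we use another proposal.

The *priced run* treats covering rounds as the ideal run does. It maintains loads $V(u)$, initially zero. In a signed round it sets
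$$y_e=\frac1{100|U|}\sum_uc_e(u)e^{V(u)},$$
and chooses $e$ with probability $\tilde\pi_e\propto\exp(\sigma_e(S)-y_e)$. It then adds $\sum_e\tilde\pi_ec_e(u)$ to each $V(u)$.

**Lemma 4.2.** *For $|S|\le2n$, the priced run produces each transcript $\theta$ with probability at least $G_S(\theta)e^{-\Psi(\mathbf 1)-0.01}$.*

*Proof.* We first show that $\tilde\pi\in\mathcal Z$. Suppose $V(u)\ge L-3$. Any candidate with $c_e(u)\ge1/m$ then has price at least $2B+\ln(mK)$. Comparison with the zero-cost candidate shows that its probability is at most $1/(mK)$. So from then on $V(u)$ grows by at most $2/m$ per round. It never grows by more than $1$ in a round, so its final value $V^*(u)$ is at most $L$.

The logarithm of the probability of $\theta$ equals
$$\ln G_S(\theta)-\big[\langle\tilde\pi,\sigma\rangle+H(\tilde\pi)\big]+\Big[\langle\tilde\pi,y\rangle-\sum_iy_{\theta_i}\Big].$$
The first bracket is at most $\Psi(\mathbf 1)$. Since $e^s-1\le2s$ on $[0,1]$, telescoping gives the first inequality below, and (R3) gives the second:
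$$\langle\tilde\pi,y\rangle\ge\frac{\sum_u(e^{V^*(u)}-1)}{200|U|},\qquad\sum_iy_{\theta_i}\le\frac{\sum_ue^{V^*(u)}}{200|U|}.$$
So the second bracket is at least $-0.01$. ∎

**Algorithm 1: Audit$(S)$**

1. If $|S|>2n$, return $\bot$. Otherwise draw $\theta$ from the priced run, and let $R$ be its probability.
2. Compute $\tilde\gamma$ within $1/(16n)$ of $\gamma(S,\theta)$. If $\tilde\gamma+|S|/(8n)>3/4$, return $\bot$.
3. Compute $\tilde\Phi\in[\Phi(S),\Phi(S)+0.01]$.
4. Return $\theta$ with probability $G_S(\theta)e^{-\tilde\Phi-0.01}/(2R)$. Otherwise return $\bot$.

*Proof of Theorem 3.3.*

**Running time.** Step 2 minimizes a convex function of $W$, which is evaluated by linear programming. If the test is passed, then $\gamma\le1$. So Step 3 maximizes a concave function, which is itself evaluated by a concave program. The ellipsoid method [16] performs both steps deterministically in polynomial time. By Lemmas 4.1 and 4.2, the probability in Step 4 is at most $1/2$.

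**Privacy.** The probability of $\bot$ always lies in $[1/2,1]$. The probability of $\theta$ is $\frac12G_S(\theta)e^{-\tilde\Phi-0.01}$ if the tests in Steps 1 and 2 are passed, and zero otherwise.

Adding a record increases $FF^\top$ in the semidefinite order, so it cannot decrease $\gamma$. The term $|S|/(8n)$ absorbs the numerical error. Hence $S$ passes the tests whenever $S+x$ does. Also $G_{S+x}\le e^2G_S$, by (R1) and (R2). By Lemma 4.1, the probability of $\theta$ grows by a factor of at most $e^{9.01}$.

All nonzero probabilities used are at least $\exp(-\mathrm{poly})$. Rounding them to polynomially many bits therefore keeps the factor below $e^{10}$.

**Utility.** Apply Lemma 2.3 to the signed rounds of the ideal run. With $\xi_i=c_{\theta_i}(u)$ and a union bound over $u$, we get $\pi\in\mathcal Z$ with probability at least $0.99$. With $\xi_i=|f_{\theta_i}(x)|\ln(200n)$, we get $\sum_e\pi_e|f_e(x)|\le6$ for all $x\in S$ with probability at least $0.99$.

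A transcript in $\mathcal G$ with both properties passes the tests and satisfies Lemma 4.1(3). It is returned with at least $\frac12e^{-0.02}>0.49$ times its ideal probability. ∎

## 5 A PROTOCOL FOR BAYESIAN NETWORKS

Coherence is large if candidates from many rounds depend on the same few records. We exclude such families from $\mathcal Z$ by charging candidates on a public pool of synthetic records, which is drawn from the network as it is built. For this to work, the pool must resemble $S$ on every narrow cell. The protocol therefore discards the cells on which the two disagree.

### 5.1 Construction

Let $\mu$ be the power of two in $(1/(2d\Lambda),\,1/(d\Lambda)]$. Put $J=1+\log_2(1/\mu)$ and $\eta=\Lambda/(n\mu)$.

Write $X\lesssim Y$ if $X\le\Lambda^cY$ for an absolute constant $c$ that does not depend on $c_0$. For example, $\eta\lesssim d/n$. We choose $c_0$ first and $C_0$ second. For large $C_0$, the quantities $J$, $L$, $\ln n$, $\ln K$ and $\ln|U|$ are an arbitrarily small fraction of $\alpha^4\Lambda$, and constants depending on $k$ are at most $\Lambda$.

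The pool $U$ consists of $n^{O_k(1)}$ independent public random seeds, each of which generates one synthetic record. Its attribute $t$ is drawn from the learned table $b_t$ as soon as that table is fixed. Write
$$\hat S[g]=\frac1n\sum_{x\in S}g(x),\qquad\hat U[g]=\frac1{|U|}\sum_{u\in U}g(u),$$
and identify sets with their indicator functions. The protocol maintains a public *live set* $A$, initially $\{0,1\}^d$.

**Algorithm 2: The protocol.** For $t=1,\dots,d$, perform the following steps. Cells use only attributes before $t$. The *null* candidate has zero offset, score and cost.

1. **Cover.** Run a covering round on null and all cells $C$ of width at most $6k$, with
$$f=1_{C\cap A},\qquad o=-2n\hat U[C\cap A]-\Lambda.$$
If a cell is chosen, remove it from $A$ and repeat this step.
2. **Trim.** Run a signed round on null and all cells $C$ of width at most $3k$ with $r:=\hat U[C\cap A]\ge\mu$, with
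$$f=-\frac{4\Lambda}{nr}1_{C\cap A},\qquad o=\Lambda,\qquad c=\tfrac18\,1_{C\cap A}.$$
If a cell is chosen, remove it from $A$ and return to Step 1.
3. **Fit.** Let $b$ be the uniform table. For $r=1,\frac12,\dots,\mu$, run a signed round on all tables $a$ with $\hat U[1_Ah(a,b)]\le4^{k+2}r$, with
$$f(x)=\frac{\Lambda}{nr}1_A(x)\ln\frac{a(x_t\mid x)}{b(x_t\mid x)},\qquad o=0,\qquad c=\frac{\mu}{r\Lambda}1_A\,h(a,b).$$
After each round, replace $b$ by the chosen table.
4. **Retire.** Set $b_t=b$ and extend the pool. The *bill* of a record $x$ is the sum of $c_{\theta_i}(x)+|f_{\theta_i}(x)|$ over all fitting rounds so far. Remove from $A$ all records whose bill exceeds $1/8$.

The output is $Q=\prod_tb_t$. If Step 1 ever chooses $n$ cells in total, the protocol stops and uses uniform tables for the remaining attributes.

We check Definition 3.1. Each trimmed cell removes at least a $\mu$ fraction of the pool, so we may take $m=d(J+1)+1/\mu\lesssim d$. Signed scores have absolute value at most $\Lambda\eta$, which gives (R1). One attribute adds at most $J(2/\Lambda+\Lambda\eta)\le1/8$ to a bill, so no bill exceeds $1/4$. Steps 1 and 2 charge a record only when they remove it. The current table is a zero-cost candidate in Step 3. Thus (R2) and (R3) hold.

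### 5.2 Typical Runs

Let $E_+$, $E_-$ and $E_0$ be the sets removed in Steps 1, 2 and 4. Let $A_t$ be the live set while attribute $t$ is fitted. Put
$$\Delta_t=1_{A_t}\mathrm{KL}(p_t\|b_t),\qquad\Delta=\sum_t\Delta_t,\qquad\delta=\alpha^2/1000.$$
These objects, and $Q$, are determined by the sequence of chosen cells and tables, without further reference to the pool.

**Lemma 5.1.** *With probability at least $0.99$, the ideal run is* typical, *meaning that the following hold.*

- **(T1)** *Every choice has total score within $\Lambda/100$ of the best in its round.*
- **(T2)** *Take any $t$, any tables $a,b$ for $t$, and any cell $C$ of width at most $6k$ on earlier attributes. Let $\ell=\ln(a/b)$, and let $H_C=\sum(h(a,b)+h(p_t,b))$. With all sums over $S\cap A_t\cap C$,*
$$\Big|\sum(\ell-\mathbb E_{p_t}\ell)\Big|=O\big(\Lambda^{3/2}\sqrt{H_C}+\Lambda^2\big),\qquad\sum\ell^2\lesssim H_C+1.$$
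- **(T3)** *For every sequence of at most $3n/\Lambda$ choices, each $g\in\{E_+,E_-,E_0,\min(1,\Delta)\}$ satisfies $|\hat S[g]-\mathbb E_Pg|\le\delta$ and $|\hat U[g]-\mathbb E_Qg|\le\delta$.*
- **(T4)** *For every transcript and every $z\in\mathcal Z$, all but an $n^{-3}$ fraction of the pool satisfies $\sum_ez_ef_e(u)^2\lesssim\eta^2$.*

*Proof.* A round violates (T1) with probability at most $Ke^{-\Lambda/100}$.

For (T2), condition on the pool, on the first $t-1$ attributes of $S$, and on all choices made before attribute $t$ is fitted. This fixes $S\cap A_t$, and the values of attribute $t$ remain independent with laws $p_t$. Apply Bernstein's inequality, Lemma 2.2, and a union bound over polynomially many triples $(a,b,C)$.

Property (T3) follows from Hoeffding's inequality, since there are $\exp(O(n\ln K/\Lambda))$ sequences.

For (T4), trimming candidates satisfy $f_e^2\lesssim\eta^2c_e$, so their contribution is $\lesssim\eta^2$ on the whole pool. For the fitting rounds, fix a sequence of choices and fix arbitrary distributions $z$ on tables. Draw $u$ from $Q$.

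Let $e$ be the table $a$, offered at scale $r$ against the current table $b$. By Lemma 2.2,
$$\mathbb E[f_e(u)^2\mid u_{<t}]\lesssim\eta^2\,\frac\mu r\,1_{A_t}\big(h(a,b)+h(b,b_t)\big)\lesssim\eta^2\Big(c_e(u)+\sum_{i\text{ fitting }t}c_{\theta_i}(u)\Big).$$
The second step uses the triangle inequality along the at most $J$ moves from $b$ to $b_t$, all of which occur at scales at most $r$.

Each attribute contributes $\lesssim\eta^2$ to $\sum z_ef_e(u)^2$. By (R3) and Lemma 2.3, there is an absolute constant $c$ such that the event
$$\sum z_ec_e(u)\le\Lambda\quad\text{and}\quad\sum z_ef_e(u)^2>\Lambda^c\eta^2$$
has probability at most $e^{-\Lambda}$.

As $z$ varies, these events are intersections of two halfspaces in polynomial dimension. There are $\exp(\mathrm{poly}(n))$ sequences of choices. By the Vapnik–Chervonenkis inequality, a pool of polynomial size estimates all these probabilities within $n^{-4}$, with high probability. For $z\in\mathcal Z$, the first condition holds on the whole pool. This gives (T4). ∎

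For a table $a$ of attribute $t$, let $\mathrm{err}(a)=\hat S[1_{A_t}\mathrm{KL}(p_t\|a)]$.

**Lemma 5.2.** *A typical run makes at most $3n/\Lambda$ choices and has the following properties.*

1. *At every signed round, $\hat S[C\cap A]\le2\hat U[C\cap A]+2\Lambda/n$ for all cells of width at most $6k$.*
2. *At every fitting round, $\hat U[C\cap A]\le8\hat S[C\cap A]+\mu$ for all cells of width at most $3k$.*
3. *$\hat S[E_+]\ge2\hat U[E_+]$ and $\hat S[E_-]\le\hat U[E_-]/2$.*
4. *A fitting round at scale $r$ starts with $\mathrm{err}(b)\le r$ and ends with $\mathrm{err}(b)\le r/2$.*

*Proof.* By (T1), a cell chosen in Step 1 contains at least $2n\hat U[C\cap A]+0.99\Lambda$ live records of $S$. So at most $2n/\Lambda$ such cells are chosen, and there are at most $2m\le n/\Lambda$ other rounds. A cell chosen in Step 2 contains at most $1.01\,nr/4$ live records. Summing over the removed pieces gives part 3. Parts 1 and 2 follow from (T1) applied to the preceding null choices.

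We prove part 4 by induction on the rounds. The uniform table has error at most $1$. Rounding $p_t$ gives a table $a^*$ with $\mathrm{KL}(p_t\|a^*)\le2/n$ everywhere. If $\mathrm{err}(b)\le r$, then $\hat S[1_Ah(a^*,b)]\le3r$. By part 2,
$$\hat U[1_Ah(a^*,b)]\le24r+2\cdot4^k\mu\le4^{k+2}r,$$
so $a^*$ is offered.

By (T1), the chosen table $a$ satisfies $\sum_{S\cap A}\ln(a/a^*)\ge-nr/100$. Applying (T2) to the pair $(a,a^*)$ gives
$$n\,\mathrm{err}(a)\le nr/100+O\big(\Lambda^{3/2}\sqrt{n\,\mathrm{err}(a)+1}+\Lambda^2\big).$$
Hence $\mathrm{err}(a)\le r/50+O(\Lambda^3/n)\le r/2$. ∎

### 5.3 Coherence

The exponent $3/2$ arises in the next lemma.

**Lemma 5.3.** *In a typical run, $\gamma\lesssim d^3/n^2+(d^3/n^2)^2$. In particular, $\gamma\le1/4$ for large $c_0$.*

*Proof.* Take $W=FF^\top$. Fix $z\in\mathcal Z$ and a non-null candidate $e'$, with attribute $t$, live set $A$ and scale $r$. If $e'$ trims the cell $C'$, let $g=1_{C'}$. If $e'$ is the table $a$ offered against $b$, let $g=h(a,b)+h(p_t,b)$.

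In both cases $0\le g\le4$, and $g$ depends on at most $3k$ attributes before $t$. Lemma 5.2 and the definition of the candidates give
$$\hat S[1_Ag]\lesssim r,\qquad\hat U[1_Ag]\lesssim r.\tag{3}$$
For a fitting candidate, (3) and (T2) imply
$$\sum_{x\in S}f_{e'}(x)^2\lesssim\frac1{nr}\lesssim\eta.\tag{4}$$
So if $e$ and $e'$ both fit attribute $t$, the Cauchy–Schwarz inequality gives $W_{ee'}^2\lesssim\eta^2$. Such candidates $e$ have total weight at most $J$.

For every other $e\le e'$, the restriction of $f_e$ to $A$ depends on at most $3k$ attributes before $t$. Partition the records into at most $2^{6k}$ cells $C$, so that $f_e$ and $g$ are constant on each $C\cap A$. Let
$$T_C=\sum_{x\in S\cap C}f_{e'}(x),\qquad H_C=n\hat S[1_{C\cap A}\,g].$$
Then $|T_C|\lesssim(1+H_C)/(nr)$. This is immediate for trimming, and it follows from (T2) and Lemma 2.2 for fitting.

If $C\cap A$ contains at most $4\Lambda$ records of $S$, then $T_C^2\lesssim\eta^2$. Otherwise Lemma 5.2(1) gives $\hat S[C\cap A]\le4\hat U[C\cap A]$. Since $H_C\lesssim nr$ by (3), in this case
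$$T_C^2\lesssim\eta^2+\frac{H_C}{nr}\lesssim\eta^2+\frac{\hat U[1_{C\cap A}\,g]}{r}.$$
Summing over the cells, we obtain
$$W_{ee'}^2\lesssim\eta^4+\hat U[f_e^2\,1_Ag]/r .$$

Now multiply by $z_e$, sum over $e$, and use (T4) and (3). The exceptional pool records contribute $\lesssim n^{-3}m\eta^2/\mu\lesssim\eta^2$. Therefore
$$\sum_{e\le e'}z_eW_{ee'}^2\lesssim m\eta^4+\eta^2 .$$
The lemma follows from $m\lesssim d$ and $\eta\lesssim d/n$. ∎

### 5.4 Accuracy

**Lemma 5.4.** *In a typical run, $\mathrm{TV}(P,Q)\le\alpha$.*

*Proof.* We first bound the retired set. By Lemma 5.2(4), a fitting round has $\hat S[c_{\theta_i}]\le3\mu/\Lambda$. By (4), it has $\hat S[|f_{\theta_i}|]\lesssim\sqrt{\eta/n}\lesssim\sqrt d/n$. There are $dJ$ fitting rounds, so $\hat S[\text{bill}]\le1/\Lambda$ for large $c_0$. Markov's inequality and (T3) give $P(E_0)\le9\delta$.

Next, $\hat S[\Delta]\le d\mu\le\delta$, so $\mathbb E_P\min(1,\Delta)\le2\delta$. Let $N=\{\Delta>1\}$. Then $P(N)\le2\delta$.

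Define a hybrid law $Q'$ as follows. It draws $x_t$ from $b_t$ if $x\in A_t$ and $\sum_{s\le t}\Delta_s(x)\le1$, and from $p_t$ otherwise. Both conditions depend only on $x_{<t}$. The chain rule gives $\mathrm{KL}(P\|Q')\le2\delta$, and Pinsker's inequality gives $\mathrm{TV}(P,Q')\le\sqrt\delta$.

Couple $Q$ and $Q'$ so that they agree until $Q'$ first uses some $p_t$. At that moment the record has either entered $N$ or been removed, and after removal $\Delta$ stops growing. Thus $Q(N)=Q'(N)\le2\delta+\sqrt\delta$. Outside $N$, the coupled records belong to the same removed sets. Hence
$$|P(E_\pm)-Q(E_\pm)|\le2\delta+2\sqrt\delta\le3\sqrt\delta .$$
Combining this with Lemma 5.2(3) and (T3), we get
$$P(E_+)\le6\sqrt\delta+3\delta,\qquad P(E_-)\le3\sqrt\delta+3\delta .$$
So $N\cup E_+\cup E_-\cup E_0$ has $P$-measure at most $10\sqrt\delta$. Outside this set, $Q=Q'$ pointwise. Therefore $\mathrm{TV}(P,Q)\le11\sqrt\delta\le\alpha$. ∎

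Lemmas 5.1, 5.3 and 5.4 prove Theorem 3.4. This completes the proof of Theorem 1.1.

## 6 OPTIMALITY OF THE EXPONENT

Notation in this section and in Appendix B is independent of the preceding sections.

### 6.1 Hidden Matchings

Fix $\zeta\in(0,1/2)$ and let $\kappa=\lceil6/\zeta^2\rceil$. For large $s$, put
$$n=\lfloor s^{3/2-\zeta}\rfloor,\quad p=(100/s)^{1/\kappa},\quad\tau=p^{\kappa-1},\quad M=10n/s,\quad q=M\tau .$$
Define three laws on $\{0,1\}^\kappa$:

- $\nu$ has independent Bernoulli$(p)$ coordinates;
- $\nu_1$ repeats a single Bernoulli$(p)$ bit $\kappa$ times;
- $\nu_0=(\nu-\tau\nu_1)/(1-\tau)$, a probability law that never produces the all-ones string.

Consider matrices with $n$ rows and $\kappa$ classes of $s$ columns. The *null* matrix has independent Bernoulli$(p)$ entries.

For the *planted* matrix, choose a uniformly random partition of the columns into $s$ tuples, each with one column from every class. Mark each row independently with probability $1/M$. In a marked row, *tie* each tuple independently with probability $q$. Fill the tied tuples from $\nu_1$ and all others from $\nu_0$.

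The columns of any one tuple then have exactly the null law. The strings missing from most rows are supplied by about $s/10$ marked rows.

**Hypothesis 6.1.** For every fixed $\zeta$, no randomized polynomial-time test distinguishes the two matrices with constant advantage for all large $s$.

### 6.2 The Reduction

*Proof of Theorem 1.2.* We rule out a learner that uses $n$ records on $d=2\kappa s$ attributes, with $k=\kappa-1$. Applying this with $\zeta/2$ in place of $\zeta$ gives the theorem.

Given a matrix, append $s$ new tuples of columns filled from $\nu_0$, and shuffle each class. Let $\theta$ be the set of new tuples. Let $P_\theta$ be the law that is $\nu_0$ on each tuple of $\theta$ and Bernoulli$(p)$ on every other column, all independently. It is a degree-$k$ network in every order.

Run the learner to obtain $Q$. By sampling from $P_\theta$, estimate
$$\mathrm{TV}(P_\theta,Q)=\mathbb E_{P_\theta}(1-Q/P_\theta)_+$$
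within $0.02$, and accept if the estimate is at most $0.4$. In the null case the rows are independent samples of $P_\theta$, so we accept with probability at least $2/3-o(1)$.

In the planted case, the learner's input can be generated in another way:

1. Choose a random partition into $2s$ tuples, and fill all of them from $\nu_0$ to obtain a dataset $D_0$.
2. Choose $\theta$ as a uniformly random half of the tuples.
3. Mark rows, and overwrite the tied entries in the other half.

With probability $1-o(1)$, at most $s/5$ rows change. By group privacy, replacing the input with $D_0$ then changes the probability of any event by a factor of at most $e^{s/5}$.

If two halves satisfy $|\theta'\setminus\theta|\ge s/20$, consider the event that some tuple of $\theta'$ is all ones. It has probability $0$ under $P_{\theta'}$ and at least $1-e^{-5}$ under $P_\theta$. So any fixed $Q$ is within $0.45$ of $P_\theta$ for at most a fraction
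$$\Big(\sum_{i\le s/20}\binom si\Big)^2\Big/\binom{2s}s\le2^{-s}$$
of the halves. Given the partition, the output on $D_0$ is independent of $\theta$. We therefore accept with probability at most $e^{s/5}2^{-s}+o(1)=o(1)$. This contradicts Hypothesis 6.1. ∎

### 6.3 Evidence for the Hypothesis

A statistic has *column degree* $\ell$ if it is a sum of arbitrary functions of $\ell$ columns each (compare [21]). This class contains every polynomial of degree $\ell$ in the entries, and every sum of functions of $\ell$-way marginals. As in [8], we condition away rare dense configurations.

**Theorem 6.2.** *There is an event $\mathcal E$ of planted probability $1-o(1)$ such that every statistic $Y$ of column degree at most $\ell=s^{1/(3\kappa^2)}$ satisfies*
$$\big|\mathbb E_{\rm planted}[Y\mid\mathcal E]-\mathbb E_{\rm null}Y\big|\le o(1)\sqrt{\mathrm{Var}_{\rm null}Y}.$$

The proof is in Appendix B. Bounds of this kind are evidence of hardness, but they do not imply it [4].

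## 7 CONCLUDING REMARKS

For networks over a given order, an even budget split needs about $d^2$ records, AuditBayes needs about $d^{3/2}$, and exponential time needs about $d$. Under Hypothesis 6.1, the middle exponent is the best that polynomial time can achieve for all constant degrees.

The two bounds meet only as the degree grows, so the exact exponent for a small fixed $k$ is not determined here. The accuracy guarantee also assumes that the model is correct. We have not optimized the constants or the dependence on $\alpha$, and the algorithm as stated is not practical. Theorem 3.3 makes no reference to Bayesian networks, and it may apply to other releases built from many adaptive selections.

## APPENDIX A: PROOFS FOR SECTION 2

*Proof of Lemma 2.2.* Let $v=\sqrt{a/b}\ge n^{-1/2}$. Treating $v\ge1/2$ and $v<1/2$ separately gives
$$|\ln v|\le\Lambda|v-1|,\qquad v-1-\ln v\le2\Lambda(v-1)^2 .$$
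Thus $\mathbb E_b\ln^2(a/b)\le4\Lambda^2h(a,b)$ and $\mathrm{KL}(b\|a)\le5\Lambda h(a,b)$. The first claim follows from $p\le2b+2(\sqrt p-\sqrt b)^2$ and $|\ln(a/b)|\le\Lambda$. For the second, write
$$\mathbb E_p\ln(a/b)=-\mathrm{KL}(b\|a)+\sum_y(\sqrt p-\sqrt b)(\sqrt p+\sqrt b)\ln(a/b),$$
and apply the Cauchy–Schwarz inequality and the first claim. ∎

*Proof of Lemma 2.3.* On $[0,1]$ we have $e^{-\xi}\le1-\xi/2$ and $e^\xi\le1+2\xi$. So $\exp\sum(\bar\xi_i/2-\xi_i)$ and $\exp\sum(\xi_i-2\bar\xi_i)$ are supermartingales. Apply Markov's inequality. ∎

## APPENDIX B: PROOF OF THEOREM 6.2

For large $s$ we have
$$q\le s^{-1/2-\zeta/2},\qquad M^2\le s,\qquad\ell^2\le s^{\zeta/2}.$$
Number the tuples, and let $\Gamma_{jT}$ indicate that tuple $T$ is tied in row $j$. The array $\Gamma$ is independent of the partition, and its entries have mean $\tau$.

**Step 1: The event.** For a set $I$ of $u\le\ell$ tuples, let
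$$X_I=\sum_j\Big(\sum_{T\in I}\Gamma_{jT}-1\Big)_+ .$$
Let $\mathcal E$ be the event that $X_I\le4|I|/\zeta$ for every such $I$. With $t=s^{\zeta/2}$,
$$\mathbb E\,t^{X_I}\le\Big(1+\frac1M\sum_{i\ge2}(uq)^it^{i-1}\Big)^n\le\exp(stu^2q^2)\le e .$$
Markov's inequality and a union bound give $\Pr[\mathcal E^c]\le\sum_{u\ge1}s^u\cdot e\,s^{-2u}=o(1)$.

**Step 2: The ties of a few tuples.** Fix such a set $I$. Call $u'$ of its tuples *heavy* and the others *light*. For $H\subseteq[n]\times I$, put
$$\hat\rho(H)=\mathbb E\Big[\prod_{(j,T)\in H}\frac{\Gamma_{jT}-\tau}{\sqrt{\tau(1-\tau)}}\ \Big|\ \mathcal E\Big],$$
and let $l(H)$ be the number of elements of $H$ whose tuple is light. We claim that
$$\sum_H\hat\rho(H)^2M^{-2l(H)}\le8s^{4u'/\zeta}.\tag{5}$$

Keep each light entry of $\Gamma$ with probability $1/M$, and otherwise resample it from Bernoulli$(\tau)$. The left side of (5) is the squared $L^2$ norm of the density of the resulting conditional law, relative to independent Bernoulli$(\tau)$ entries.

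Let $P_0$ be this reference law on one row, and let $P_1$ be the unconditioned law of one resampled row. Obtain $P_2$ from $P_1$ by multiplying the mass of each pattern with $i\ge2$ heavy ones by $M^{1-i}$. On $\mathcal E$, the heavy tuples have $X\le4u'/\zeta$. So the resampled conditional law is pointwise at most $2M^{4u'/\zeta}P_2^{\otimes n}$. It therefore suffices to show that $(\sum P_2^2/P_0)^n\le2$.

Under $P_1$, a light entry is one with probability at most $2\tau$, whether or not the row is marked. Hence a pattern with $i$ ones has $P_2\le(2\tau)^i$, while $P_0\ge\tau^i/2$. Patterns with at least two ones thus contribute $O(u^2\tau^2)$.

Under both $P_0$ and $P_1$, each entry has mean $\tau$, and any two entries are both one with probability at most $q\tau$. By the Bonferroni inequalities, the two laws differ by at most $u^2q\tau$ on the zero pattern, and by at most $uq\tau$ on each pattern with a single one. These patterns therefore contribute
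$$\sum\Big[\frac{(P_1-P_0)^2}{P_0}+2P_1-P_0\Big]\le1+O(u^2q\tau).$$
Finally, $nu^2q\tau=u^2sq^2/10=o(1)$. This proves (5).

**Step 3: Fourier expansion.** Let $\chi(y)=(y-p)/\sqrt{p(1-p)}$. The products $\chi_Z$, over sets $Z$ of matrix entries, form an orthonormal basis under the null law. By the Cauchy–Schwarz inequality, it suffices to show that
$$\sum_Z\mathbb E_{\rm planted}[\chi_Z\mid\mathcal E]^2=o(1),$$
where $Z$ ranges over the nonempty sets that meet at most $\ell$ columns.

Given $\Gamma$ and the partition, tuple $T$ in row $j$ has law
$$\nu+\frac{\Gamma_{jT}-\tau}{1-\tau}(\nu_1-\nu),$$
independently over $(j,T)$. Under $\nu_1$, the mean of a product of $i$ factors $\chi$ is zero for $i=1$, and its square is at most $p^{2-i}$ for $i\ge2$.

Fix a set $B$ of $b\le\ell$ columns, and fix the partition. It cuts $B$ into $u$ blocks, of sizes $b_T$ for $T\in I$. Let $N$ be the sum of the squared conditional means of $\chi_Z$, over all $Z$ whose set of columns is exactly $B$. Then $N=0$ unless every $b_T\ge2$. Writing $p_1=2^{\kappa+1}p$, we have
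$$N\le\sum_H\hat\rho(H)^2\prod_{(j,T)\in H}p_1\,p^{\kappa-b_T},$$
where $H$ ranges over the sets that meet every $T\in I$.

Call $T$ light if $b_T\le\zeta\kappa$. In that case $p^{\kappa-b_T}\le(100/s)^{1-\zeta}\le M^{-2}$. By (5),
$$N\le8\,p_1^u\,s^{4u'/\zeta}.$$

Now average over the partition. There are at most $b^b$ ways to cut $B$ into blocks, and a given way with $u$ blocks has probability at most $(2/s)^{b-u}$. There are at most $(\kappa s)^b$ sets $B$. By the triangle inequality, their total contribution is at most
$$8(4\kappa b^2)^b\,\max\ p_1^u\,s^{\,2u-b+4u'/\zeta},$$
where the maximum is over block structures with all $b_T\ge2$.

The exponent of $s$ is nonpositive. Indeed, a light block contributes $2-b_T\le0$, and a heavy block contributes $2+4/\zeta-b_T\le0$, because $b_T>\zeta\kappa\ge6/\zeta$. Since $u\ge b/\kappa$, the whole sum is at most
$$8\sum_{b\ge1}\big(4\kappa\ell^2p_1^{1/\kappa}\big)^b=O\big(s^{-1/(3\kappa^2)}\big)=o(1).\qquad∎$$
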